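\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\edp}{\epsilon_{\rm dp}}
\DeclareMathOperator*{\opt}{opt}

\title{The Polynomial Gain of Interaction in Binary Hypothesis Testing:\\ Exact Logarithmic Terms and Local Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider simple binary hypothesis testing when each of $n$ observations comes from an experiment selected from a given class, such as the locally private channels or the quantisers. Selecting the experiments sequentially is known to leave the error exponents unchanged. We show that it can change the error probability by a power of $n$, and we determine that power. Under the Type~I constraint $e^{-nr}$, let $E(r)$ be the exponent given by the optimised R\'enyi bounds and let $\lambda$ be the optimal order. Assume only that the R\'enyi divergences of each order are bounded over the class. At almost every rate with finite $\lambda$, the optimal Type~II error below the phase transition, and the optimal power above it, equal $n^{-\rho(r)/(2\lambda)+o(1)}e^{-nE(r)}$. Here $\rho(r)$ is the curvature of $E$ divided by the curvature of the exponent curve of an optimal fixed experiment. Without interaction, $\rho(r)$ is replaced by one. For private or quantised Gaussian observations the gain is strict at almost all of these rates, and for one-bit quantisers it can be an arbitrarily large power of $n$. Under local privacy, we prove the threshold conjectured by Bruno, Vandenbroucque and Esposito, even for fully interactive protocols. On finite alphabets we also determine the logarithmic term of the strong converse for those protocols.
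\end{abstract}

\section{Introduction}\label{sec:intro}

In simple binary hypothesis testing, one decides between $H_0:P=P_0$ and $H_1:P=P_1$ from $n$ independent samples of $P$. We write $\beta_n(\varepsilon)$ for the least Type~II error of a test whose Type~I error is at most $\varepsilon$. In many applications the samples are not seen directly. Each passes through a channel that the analyst selects from a class $\mathcal C$, which expresses a privacy or communication constraint. The analyst may fix the channels in advance, or select each one after seeing the earlier outputs.

For a single fixed channel the problem is classical. Under the constraint $\varepsilon_n=e^{-nr}$, the Type~II error vanishes exponentially when $r$ is below a Kullback--Leibler threshold, and the power $1-\beta_n$ vanishes exponentially when $r$ is above it \cite{hoeffding,blahut,hk}. The exponent is an optimised R\'enyi divergence. If $\lambda$ is the optimal order, the exponential is multiplied by a factor of order $n^{-1/(2\lambda)}$, which comes from the central limit theorem \cite{br,cl,cn}.

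For a class of channels, sequential interaction does not change the exponents \cite{hayashi,tay} and saves at most a constant factor in sample size \cite{kpj}. These results are usually summarised by saying that interaction does not help in binary testing. They do not determine its effect on the error probability itself.

Bruno, Vandenbroucque and Esposito \cite{bve} recently gave finite-sample R\'enyi bounds on both sides of the threshold and extended them to local differential privacy (LDP). Their private bounds are governed by $\sup_{T}D_\lambda(TP_1\|TP_0)$. They conjectured the location of the private threshold and asked for matching bounds at all privacy levels. Our starting point is that the channel attaining this supremum changes with the order $\lambda$. An interactive analyst can follow that change as the evidence accumulates. We show that the resulting gain is polynomial in $n$ and compute it exactly.

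\subsection{Contributions}

\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, gives the coefficient of $\log n$ for optimal sequentially interactive testing, on both sides of the threshold. It equals the classical coefficient multiplied by a ratio of curvatures $\rho(r)$. The class of experiments need not be finite, smooth or parametric, and the optimal experiment need not be unique.

\item If the likelihood ratio has a positive continuous density on an interval, the gain is strict at almost every rate covered by the theorem. This holds for every privacy level and every number of quantisation levels (Theorem~\ref{thm:strict}). The power of $n$ gained is unbounded already for one-bit quantisation of Gaussian samples (Proposition~\ref{prop:gauss}).

\item We deduce the corresponding expansions of the sample complexity and the Bayes error (Corollary~\ref{cor:sc}).

\item Under LDP, we prove the conjecture of \cite{bve} for fully interactive protocols on arbitrary alphabets (Theorem~\ref{thm:threshold}). On finite alphabets, the setting of \cite{bve}, we find the logarithmic term of the strong converse for non-interactive, sequential and fully interactive protocols (Theorem~\ref{thm:finite}).
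\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:compare} and~\ref{sec:sc} examine the size of the gain and the sample complexity, and Section~\ref{sec:ldp} treats local privacy. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

For a fixed pair of distributions, the polynomial factor in the error probability goes back to Bahadur and Rao \cite{br} and to Csisz\'ar and Longo \cite{cl}. Finite-sample versions, including the strong-converse regime, appear in \cite{cn,lk}. The non-interactive half of Theorem~\ref{thm:main} is a routine extension of these results, included for comparison.

Hayashi \cite{hayashi} proved that adaptive inputs do not improve the Stein, Chernoff, Hoeffding or Han--Kobayashi exponents for discriminating two classical channels. Regarding the privacy mechanism as the channel input, his results essentially contain the conjecture of \cite{bve} for protocols in which each user speaks once. Tay \cite{tay} reached the same conclusion about exponents for quantised messages with sequential feedback. Kazemi \textit{et al.} \cite{kpj} showed that sequential interaction saves at most a factor of about four in sample complexity. None of these results identifies the subexponential factor.

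In channel coding, Wagner \textit{et al.} \cite{wsa} improved the second-order rate by using feedback to switch between optimal inputs with different variances. Their method needs several optimal inputs. The gain found here is present even when the optimal experiment is unique. It is closer in spirit to the logarithmic regret of online knapsack and multisecretary problems, where a price is recomputed as the remaining budget fluctuates \cite{lueker,bray}. Our proof compares a dynamic programme with explicit sub- and supersolutions, a standard method in stochastic control \cite{bs}.

Under LDP, Kairouz \textit{et al.} \cite{kov} reduced the choice of a mechanism to a linear programme. Ghazi \textit{et al.} \cite{spr} showed that randomised response on intervals of the likelihood ratio is optimal, a private counterpart of the optimality of likelihood-ratio quantisers \cite{tsitsiklis}. Joseph \textit{et al.} \cite{jmnr} studied the order of the sample complexity under full interaction. Our use of concave envelopes for interactive protocols follows Ma and Ishwar \cite{mi}.

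\section{Preliminaries and Notation}\label{sec:prelim}

Each experiment $T\in\mathcal C$ has mutually absolutely continuous output laws $Q_0^T$ and $Q_1^T$ under the two hypotheses. For a channel applied to a sample, $Q_j^T=TP_j$. Let $\mu_T$ be the law of $\ell=\log(dQ_1^T/dQ_0^T)$ under $Q_0^T$. For a law $\mu$ on $\mathbb R$, put
\[
\psi_\mu(s)=\log\int e^{s\ell}\,\mu(d\ell),
\]
so that $\psi_{\mu_T}(s)=(s-1)D_s(Q_1^T\|Q_0^T)$ for $s>0$. Logarithms are natural. We assume throughout that $Q_0^T\ne Q_1^T$ for some $T$ and that
\begin{equation}\label{eq:moment}
\sup_{T\in\mathcal C}\psi_{\mu_T}(s)<\infty\qquad\text{for every }s\in\mathbb R .
\end{equation}
This is automatic under LDP, where $\ell$ is bounded. By data processing, it also holds for any class of channels applied to two Gaussians with a common variance.

A \emph{non-interactive} protocol fixes $T_1,\dots,T_n$ in advance. A \emph{sequential} protocol selects $T_i$ as a measurable function of the first $i-1$ outputs. In both cases the sample size $n$ is fixed and public randomness is allowed. We write $\beta_n^{\rm ni}(\varepsilon)$ and $\beta_n^{\rm seq}(\varepsilon)$ for the infimum of the Type~II error over protocols and randomised tests with Type~I error at most $\varepsilon$.

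Let $\M$ be the weakly closed convex hull of the laws $\mu_T$. A mixture is realised by drawing $T$ at random and announcing it. By \eqref{eq:moment}, $\M$ is compact, and $\psi_\mu(s)$ and its derivatives in $s$ are jointly continuous in $(\mu,s)$. Every $\mu\in\M$ has $\psi_\mu(0)=\psi_\mu(1)=0$.

\subsection{Divergences and exponents}

Define
\[
D^\star_\lambda=\sup_{T\in\mathcal C}D_\lambda(Q_1^T\|Q_0^T),\qquad r_\star=D_1^\star,\qquad \Psi(\lambda)=(\lambda-1)D_\lambda^\star .
\]
Thus $\Psi(\lambda)=\min_{\mu\in\M}\psi_\mu(\lambda)$ for $0<\lambda<1$ and $\Psi(\lambda)=\max_{\mu\in\M}\psi_\mu(\lambda)$ for $\lambda>1$. The exponent function is
\begin{equation}\label{eq:E}
E(r)=\sup_{\lambda>0}\frac{\lambda-1}{\lambda}\bigl(r-D_\lambda^\star\bigr),\qquad r>0 .
\end{equation}
It is finite and convex. Taylor's formula gives $D^\star_\lambda=r_\star+O(|\lambda-1|)$, so $E$ vanishes only at $r_\star$.

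For $r<r_\star$ the supremum is attained in $(0,1)$. On $(1,\infty)$ the function $\Psi$ is strictly convex, and an order $\lambda>1$ attains the supremum exactly when
\begin{equation}\label{eq:subdiff}
r\in\lambda\,\partial\Psi(\lambda)-\Psi(\lambda).
\end{equation}
These rates fill an interval $(r_\star,r_\infty)$ with $r_\infty\le\infty$. We study the logarithmic term for $r<r_\infty$, where the optimal order is finite. To treat both sides of the threshold together, set, in each model,
\[
p_n(r)=\begin{cases}\beta_n(e^{-nr}),& r<r_\star,\\ 1-\beta_n(e^{-nr}),& r>r_\star.\end{cases}
\]

Suppose that $E$ is differentiable at $r\in(0,r_\infty)\setminus\{r_\star\}$. Then the optimal order $\lambda=\lambda(r)$ is unique and $E'(r)=1-1/\lambda$. The \emph{optimal laws} at $r$ form the set
\[
\M(r)=\bigl\{\mu\in\M:\ \psi_\mu(\lambda)=\Psi(\lambda),\ \psi_\mu'(\lambda)=r-E(r)\bigr\}.
\]
Let $v(r)$ be the maximum of $\psi_\mu''(\lambda)$ over $\M(r)$ if $r<r_\star$, and the minimum if $r>r_\star$.

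\begin{definition}\label{def:regular}
Such a rate $r$ is \emph{regular} if $E'$, on its domain, has a finite derivative $E''(r)$ at $r$, and either $E''(r)=0$ or $v(r')\to v(r)$ as $r'\to r$ along a set of Lebesgue density one at $r$.
\end{definition}

\begin{lemma}\label{lem:ae}
The sets $\M(r)$ are nonempty, and almost every $r\in(0,r_\infty)$ is regular. The condition on $v$ holds whenever $\M(r)$ has a single element.
\end{lemma}

The proof is in Appendix~\ref{app:ae}.

\section{The Logarithmic Term}\label{sec:main}

At a regular rate, define
\begin{equation}\label{eq:rho}
\rho(r)=\lambda^3\,v(r)\,E''(r).
\end{equation}
This quantity has a geometric meaning. Let $\mu\in\M(r)$ attain $v(r)$, and let $E_\mu$ be the function \eqref{eq:E} for the single experiment $\mu$. The curves $E_\mu$ and $E$ touch at $r$. Differentiating $r=\lambda\psi_\mu'(\lambda)-\psi_\mu(\lambda)$ and $E_\mu'=1-1/\lambda$ gives $E_\mu''(r)=1/(\lambda^3v(r))$. Hence
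\[
\rho(r)=\frac{E''(r)}{E_\mu''(r)} .
\]
In particular, $\rho\ge1$ below the threshold and $0\le\rho\le1$ above it. The following theorem, proved in Appendix~\ref{app:main}, is our main result.

\begin{theorem}\label{thm:main}
Let $\mathcal C$ satisfy \eqref{eq:moment}. At every regular rate $r$, and hence at almost every $r\in(0,r_\infty)$,
\begin{align}
-\log p_n^{\rm seq}(r)&=nE(r)+\frac{\rho(r)}{2\lambda}\log n+o(\log n),\label{eq:mainseq}\\
-\log p_n^{\rm ni}(r)&=nE(r)+\frac{1}{2\lambda}\log n+o(\log n),\label{eq:mainni}
\end{align}
where $\lambda=\lambda(r)$.
\end{theorem}

Interaction therefore divides the optimal Type~II error below the threshold, and multiplies the optimal power above it, by $n^{|\rho(r)-1|/(2\lambda)+o(1)}$.

\begin{remark}
The following heuristic, which the proof does not use, explains the coefficient. Suppose that $m$ observations remain and that the conditional Type~I budget is $e^{-mr_m}$. The analyst uses the experiment that is optimal at the current rate $r_m$. Along the transcripts that dominate $p_n$, this rate behaves like a martingale with increments of variance $\lambda^2v/m^2$. By convexity, each step adds $\lambda^2vE''/(2m)$ to the exponent $mE(r_m)$. Summing over $m\le n$ gives \eqref{eq:mainseq}.
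\end{remark}

\section{Comparison with Non-Interactive Protocols}\label{sec:compare}

We now show that $\rho\neq1$ is the rule for continuous data. A channel $T$ with finite output alphabet is $\edp$-LDP if $T(y|x)\le e^{\edp}T(y|x')$ for all $x,x',y$. We denote the class of these channels by $\mathcal C_{\edp}$, where $0<\edp<\infty$. A $k$-level quantiser is a measurable map into a set of $k$ symbols.

\begin{theorem}\label{thm:strict}
Let $P_0$ and $P_1$ be mutually absolutely continuous. Suppose that the law of $dP_1/dP_0$ under $P_0$ is concentrated on an open interval and has a density bounded away from zero on compact subsets of that interval. Let $\mathcal C$ be either $\mathcal C_{\edp}$ or the class of $k$-level quantisers, $k\ge2$, assuming \eqref{eq:moment} in the second case. Then, at every regular rate,
\[
\rho(r)>1\quad\text{if }r<r_\star,\qquad\qquad \rho(r)<1\quad\text{if }r>r_\star .
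\]
\end{theorem}

The proof is in Appendix~\ref{app:strict}. The theorem applies to the Gaussian problem of \cite{bve} for every separation of the means and every privacy level.

Above the threshold the gain is at most $n^{1/(2\lambda)+o(1)}$. Below it there is no such limit, as the next result shows. Its proof is in Appendix~\ref{app:gauss}.

\begin{proposition}\label{prop:gauss}
Let $P_0=\mathcal N(-\Delta,1)$ and $P_1=\mathcal N(\Delta,1)$, and let $\mathcal C$ be the class of two-level quantisers. For all sufficiently large $\Delta$ we have $r_\star>\Delta^2/4$, and $\rho(r)\ge\Delta^2/72$ at every regular $r\in[\Delta^2/8,\Delta^2/4]$.
\end{proposition}

\section{Sample Complexity}\label{sec:sc}

Let $n^{\rm seq}(\varepsilon,\delta)$ be the least $n$ with $\beta_n^{\rm seq}(\varepsilon)\le\delta$. The following consequence of our analysis is proved in Appendix~\ref{app:errors}.

\begin{corollary}\label{cor:sc}
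Let $r<r_\star$ be regular. As $m\to\infty$,
\[
n^{\rm seq}\bigl(e^{-mr},e^{-mE(r)}\bigr)=m-\frac{\rho(r)+o(1)}{2(1-\lambda)D_\lambda^\star}\,\log m .
\]
If moreover $E(r)=r$, so that $r$ is the optimal Chernoff information, then the least sum of the two errors over sequential protocols is $n^{-\rho(r)/2+o(1)}e^{-nr}$. For non-interactive protocols, both statements hold with $\rho(r)$ replaced by one.
\end{corollary}

\section{Local Differential Privacy}\label{sec:ldp}

Let $\mathcal C=\mathcal C_{\edp}$ and let $P_0\ne P_1$ be probability measures on $\mathcal X$. Our non-interactive constructions apply one private channel to every sample. The results for $\beta_n^{\rm ni}$ therefore also hold for the quantity $\beta_n^{\rm LDP}$ of \cite{bve}, which uses no public randomness.

Privacy allows a third model, in which users may be queried repeatedly \cite{jmnr}. A \emph{fully interactive} protocol is a finite tree, possibly selected by public randomness. At each internal node, one user $i$ publishes the output of a channel applied to $X_i$. The only constraint is that changing one sample changes the probability of each complete transcript by a factor of at most $e^{\edp}$. The depth of the tree is arbitrary. We write $\beta_n^{\rm full}$ for the optimal Type~II error, so that $\beta_n^{\rm full}\le\beta_n^{\rm seq}\le\beta_n^{\rm ni}$.

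We first settle the conjecture stated after \cite[Theorem~4]{bve}. The short proof is in Appendix~\ref{app:threshold}.

\begin{theorem}\label{thm:threshold}
In each of the three models, $p_n(r)\le e^{-nE(r)}$ for all $n$ and all $r\ne r_\star$. In particular,
\[
\lim_{n\to\infty}\beta_n(e^{-nr})=\begin{cases}0,&r<r_\star,\\1,&r>r_\star,\end{cases}
\qquad\text{where}\quad r_\star=\sup_{T\in\mathcal C_{\edp}}D(TP_1\|TP_0).
\]
\end{theorem}

On a finite alphabet we can determine, in every model, the power of $n$ lost by this strong converse. The proof is in Appendix~\ref{app:finite}.

\begin{theorem}\label{thm:finite}
Let $\mathcal X$ be finite. For all but finitely many $r\in(r_\star,r_\infty)$, the following holds with $\lambda=\lambda(r)$.
\begin{enumerate}
\item[(i)] If $E$ is affine near $r$, then
\[
p_n^{\rm ni}(r)=n^{-1/(2\lambda)+o(1)}e^{-nE(r)},
\]
whereas $p_n^{\rm seq}(r)$ and $p_n^{\rm full}(r)$ both equal $n^{o(1)}e^{-nE(r)}$.
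\item[(ii)] Otherwise, $p_n(r)=n^{-1/(2\lambda)+o(1)}e^{-nE(r)}$ in all three models.
\end{enumerate}
Case (i) occurs on a nonempty open interval of rates whenever no private channel with two outputs attains $r_\star$.
\end{theorem}

\begin{remark}
The last condition holds for all large $\edp$ if $P_0$ and $P_1$ have full support and their likelihood ratio takes at least three values. Indeed, $r_\star\to D(P_1\|P_0)$ as $\edp\to\infty$, while channels with two outputs lose a fixed amount of divergence. For such pairs there is an interval of rates on which the R\'enyi converse is polynomially loose for every non-interactive protocol, yet is attained up to $n^{o(1)}$ with interaction.
\end{remark}

\section{Conclusion}

Sequential interaction leaves the exponents of binary testing unchanged and multiplies the logarithmic term by $E''(r)/E_\mu''(r)$. For privatised or quantised continuous data, this ratio differs from one at almost every rate with a finite optimal order. Under local privacy the threshold is the largest private Kullback--Leibler divergence in every model of interaction.

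Some questions remain. We have not determined the bounded term of the expansion, nor the behaviour at irregular rates. For fully interactive protocols, our results on the logarithmic term concern finite alphabets above the threshold.

\appendices

\section{Proof of the Main Theorem}\label{app:main}

We write $\opt$ for an infimum when $r<r_\star$ and a supremum when $r>r_\star$, and call these cases \emph{below} and \emph{above}. The positive constants $c$ and $C$ may change from line to line. Put $b=b(r)=r-E(r)$. The optimality of $\lambda=\lambda(r)$ in \eqref{eq:E} says that
\begin{equation}\label{eq:support}
\Psi(s)\ge sb-r\quad\text{for all }s>0,\quad\text{with equality only at }s=\lambda .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ae}}\label{app:ae}

Below, let $\mu$ minimise $\psi_\mu(\lambda)$. By \eqref{eq:support}, $\psi_\mu(s)\ge sb-r$ on $(0,1)$ with equality at $\lambda$, so $\mu\in\M(r)$. Above, \eqref{eq:support} gives $b\in\partial\Psi(\lambda)$. The one-sided derivatives of the maximum $\Psi$ are derivatives of maximisers, by compactness. On the convex set of maximisers, $\psi_\mu'(\lambda)$ is affine in $\mu$. Hence a mixture of two maximisers lies in $\M(r)$.

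The convex function $E$ is differentiable outside a countable set, and $\lambda(\cdot)$ is continuous on the set of differentiability points. On that set, $r\mapsto\M(r)$ has a closed graph. So $v$ is semicontinuous on each side of $r_\star$, and it is continuous wherever $\M(r)$ is a singleton. A measurable function is approximately continuous almost everywhere, and the monotone function $E'$ is differentiable almost everywhere. \hfill$\square$

\subsection{A one-step expansion}

Fix a regular rate $r$. Write $v=v(r)$ and $\kappa=\lambda^3E''(r)$, so that $\rho=v\kappa$. We have $v>0$ because $\Psi(\lambda)\ne0$. Let $\nu_\mu$ be the law of $\xi=\ell-b$ under $\mu$, multiplied by the density $e^{r+\lambda\xi}$. Define
\[
\phi_\mu(h)=\log\int e^{h\xi}\,d\nu_\mu=\psi_\mu(\lambda+h)-(\lambda+h)b+r,\qquad \Phi(h)=\opt_{\mu\in\M}\phi_\mu(h).
\]
Then $\Phi(0)=0$, and $\mu\in\M(r)$ if and only if $\phi_\mu(0)=\phi_\mu'(0)=0$.

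Below, let $J=[-\lambda,1-\lambda]$. Above, let $J$ be any compact interval with $0$ in its interior. The function $\Phi$ is continuous, and
\begin{equation}\label{eq:pos}
\Phi>0\quad\text{on }J\setminus\{0\}.
\end{equation}
Below, this follows from \eqref{eq:support} and $\Phi(-\lambda)=r$. Above, $\Phi\ge\phi_\mu$ for $\mu\in\M(r)$, and this $\phi_\mu$ is strictly convex.

For $\tau\ge0$, set
\[
H(h,\tau)=\opt_{\mu\in\M}\log\int e^{h\xi-\tau\xi^2/2}\,d\nu_\mu .
\]

\begin{lemma}\label{lem:local}
If $\kappa=0$, then $r>r_\star$ and $\Phi(h)/h^2\to\infty$ as $h\to0$. If $\kappa>0$, then every $\mu\in\M$ with $\psi_\mu(\lambda)=\Psi(\lambda)$ lies in $\M(r)$, and
\begin{equation}\label{eq:H}
H(h,\tau)=\frac{h^2}{2\kappa}-\frac{v\tau}{2}+o(h^2+\tau)\qquad\text{as }(h,\tau)\to(0,0).
\end{equation}
\end{lemma}

\begin{proof}
For $z_0\to0$, choose a differentiability point $r'=r+\lambda z_0+o(z_0)$ of $E$, with $r'=r$ if $z_0=0$. If $\kappa>0$, regularity lets us also require $v(r')\to v$. Let $\mu'\in\M(r')$ attain $v(r')$. Put
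\[
z=b(r')-b,\qquad h'=\lambda(r')-\lambda,\qquad I=r'-r-\lambda z .
\]
Expanding $E$ to second order and $E'=1-1/\lambda(\cdot)$ to first order at $r$ gives
\[
z=z_0+o(z_0),\qquad h'=\kappa z_0+o(z_0),\qquad I=\kappa z_0^2/2+o(z_0^2).
\]
By \eqref{eq:support} at $r'$ and the definition of $\M(r')$, for $h$ near zero,
\begin{equation}\label{eq:line}
\Phi(h)\ge hz-I,\qquad \Phi(h')=\phi_{\mu'}(h')=h'z-I,\qquad \phi_{\mu'}'(h')=z .
\end{equation}

If $\kappa=0$, taking $z_0=Ah$ gives $\Phi(h)\ge(A+o(1))h^2$ for every $A>0$. This is impossible below, where $\Phi\le\phi_\mu=O(h^2)$ for $\mu\in\M(r)$.

Now let $\kappa>0$ and take $z_0=h/\kappa$. Then $h-h'=o(h)$, and \eqref{eq:line} and Taylor's formula give
\[
\Phi(h)\ge\frac{h^2}{2\kappa}+o(h^2),\qquad \phi_{\mu'}(h)=\frac{h^2}{2\kappa}+o(h^2).
\]
Below, $\Phi\le\phi_{\mu'}$. Above, $\Phi$ is convex with its minimum at zero, so the choice $z_0=(1+\eta)h/\kappa$ gives $\Phi(h)\le\Phi(h')=(1+\eta)^2h^2/(2\kappa)+o(h^2)$ for each $\eta>0$. In both cases
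\begin{equation}\label{eq:Phi}
\Phi(h)=\frac{h^2}{2\kappa}+o(h^2).
\end{equation}
If $\phi_\mu(0)=0$, then $\phi_\mu-\Phi$ has constant sign and vanishes at zero. So $\phi_\mu'(0)=0$ and $\mu\in\M(r)$.

Let $q_\mu=\phi_\mu''+(\phi_\mu')^2$. By \eqref{eq:moment}, uniformly for bounded $h$,
\[
H(h,\tau)=\opt_{\mu\in\M}\Bigl\{\phi_\mu(h)-\frac\tau2q_\mu(h)\Bigr\}+O(\tau^2).
\]
The law $\mu'$ chosen for $z_0=h/\kappa$ has $q_{\mu'}(h)\to v$. Inserting it proves one inequality in \eqref{eq:H}. For the other, let $\mu$ optimise the expression in braces. As $(h,\tau)\to0$, every limit point of $\mu$ optimises $\phi_\mu(0)$ and so lies in $\M(r)$. Below, this gives $q_\mu(h)\le v+o(1)$, and we also have $\phi_\mu(h)\ge\Phi(h)$. Above, both inequalities are reversed. Together with \eqref{eq:Phi}, this completes the proof.
\end{proof}

\subsection{The dynamic programme}

Let $\Lambda$ be the log-likelihood ratio of the transcript of a protocol, let $S=\Lambda-nb$, and let $\E_0$ denote expectation under $H_0$. Put
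\begin{equation}\label{eq:W}
W_0(x)=\min_{h\in J}e^{hx},\qquad W_n(x)=\opt\ e^{nr}\,\E_0\bigl[e^{\lambda S}W_0(x+S)\bigr],
\end{equation}
where the optimum is over protocols of the model considered. The expectation is linear in the protocol, so public randomness does not affect the optimum. For sequential protocols, conditioning on the first output gives
\[
W_{m+1}=\mathcal BW_m,\qquad (\mathcal BU)(x)=\opt_{\mu\in\M}\int U(x+\xi)\,d\nu_\mu .
\]
Here each $\log W_m$ is Lipschitz. Hence optimising over $\M$ is the same as optimising over $\mathcal C$, and nearly optimal experiments can be selected measurably from a countable subfamily. The operator $\mathcal B$ is monotone and positively homogeneous.

\begin{lemma}\label{lem:seq}
For sequential protocols, $W_n(x)=n^{-\rho/2+o(1)}$ uniformly for $|x|\le\sqrt n$.
\end{lemma}

\begin{proof}
Fix $k,g>0$, and then a small $a\in(0,1/k)$ with $[-a,a]\subset J$. Let $\Gamma$ be the $C^1$ function with $\Gamma(0)=\Gamma'(0)=0$, $\Gamma''=1/k$ on $(-a,a)$, and $\Gamma''=a$ outside $[-a,a]$. Let $J'$ be either $[-a,a]$ or $J$. Define
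\[
F_m(x)=\min_{h\in J'}\{hx+m\Gamma(h)\},\qquad U_m=m^{-g}e^{F_m},\qquad R_m=\log\frac{\mathcal BU_m}{U_{m+1}} .
\]
We shall choose the parameters so that $R_m$ has a constant sign for all large $m$.

Given $x$, let $h$ be the minimiser defining $F_m(x)$. Since $m\Gamma$ is strongly convex with modulus $ma$,
\[
h\xi-\frac{\xi^2}{2ma}\le F_m(x+\xi)-F_m(x)\le h\xi,\qquad \Gamma(h)-\frac Cm\le F_{m+1}(x)-F_m(x)\le\Gamma(h).
\]
Jensen's inequality and \eqref{eq:moment} now give, uniformly in $x$,
\begin{equation}\label{eq:far}
R_m(x)=\Phi(h)-\Gamma(h)+O(1/m).
\end{equation}

If $|h|\le a/2$, we can be more precise. In this case $h=-kx/m$ and $F_m(x)=-kx^2/(2m)$. For $|\xi|\le ma/(2k)$,
\[
F_m(x+\xi)-F_m(x)=h\xi-\frac{k\xi^2}{2m}.
\]
For larger $|\xi|$, both sides are at most $h\xi$, and the integral of $e^{h\xi}$ over that range is $O(m^{-2})$ uniformly in $\mu$. Therefore
\begin{equation}\label{eq:near}
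R_m(x)=H\Bigl(h,\frac km\Bigr)-\frac{h^2}{2k}\cdot\frac m{m+1}+\frac gm+O(m^{-2}).
\end{equation}
If $\kappa>0$, Lemma~\ref{lem:local} turns this into
\begin{equation}\label{eq:near2}
\Bigl|R_m(x)-\frac{h^2}2\Bigl(\frac1\kappa-\frac1k\Bigr)-\frac{g-kv/2}{m}\Bigr|\le\eta\Bigl(h^2+\frac1m\Bigr)
\end{equation}
for any prescribed $\eta>0$, provided that $a$ is small and then $m$ is large.

\emph{Upper bound.} If $\kappa=0$, we are above the threshold. Each $\nu_\mu$ then has mass at most one, so $W_n\le1$.

If $\kappa>0$, take $k<\kappa$, $g<kv/2$ and $J'=[-a,a]$. For small $a$, \eqref{eq:Phi} gives $\Phi<\Gamma$ on $J'\setminus\{0\}$. Apply \eqref{eq:far} when $|h|>a/2$ and \eqref{eq:near2} otherwise. This shows that $R_m\le0$ everywhere for all $m\ge m_0$. Since $W_0\le e^{F_{m_0}}$ and $F_m\le0$, induction gives
\[
W_n\le m_0^g\,U_{n+m_0}\le Cn^{-g}.
\]
The exponent $g$ can be taken arbitrarily close to $\kappa v/2=\rho/2$.

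\emph{Lower bound.} Take $k>\kappa$ and $J'=J$. We have $\Gamma(h)\le h^2/(2k)<\Phi(h)$ on a punctured neighbourhood of zero that does not depend on $a$. Also $\Gamma\to0$ uniformly on $J$ as $a\to0$. By \eqref{eq:pos}, $\Gamma<\Phi$ on $J\setminus\{0\}$ for small $a$. Thus \eqref{eq:far} gives $R_m\ge0$ when $|h|>a/2$ and $m$ is large.

For $|h|\le a/2$ and $\kappa>0$, the same follows from \eqref{eq:near2} with any $g>kv/2$. If $\kappa=0$, Jensen's inequality and Lemma~\ref{lem:local} give $H(h,\tau)\ge h^2/k-C_0\tau$ for small $a$, where $C_0$ does not depend on $k$. We then take $g=2C_0k$ in \eqref{eq:near}.

In either case $R_m\ge0$ everywhere for all $m\ge m_0$. Since $W_0\ge e^{F_{m_0}-m_0\max_J\Gamma}$, induction gives $W_n\ge c\,U_{n+m_0}$. For $|x|\le\sqrt n$ and large $n$ we have $F_{n+m_0}(x)\ge-k/2$, so $W_n(x)\ge cn^{-g}$. Letting $k\downarrow\kappa$, we can take $g$ arbitrarily close to $\rho/2$.
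\end{proof}

\begin{lemma}\label{lem:ni}
For non-interactive protocols, $cn^{-1/2}\le W_n(x)\le Cn^{-1/2}$ for $|x|\le\sqrt n$ and large $n$. Above the threshold, this holds without assuming regularity.
\end{lemma}

\begin{proof}
For laws $\mu_1,\dots,\mu_n$ and any $h\in J$, the value in \eqref{eq:W} is
\begin{equation}\label{eq:tilt}
e^{hx+\sum_i\phi_{\mu_i}(h)}\ \widetilde\E_h\bigl[e^{-h(x+S)}W_0(x+S)\bigr].
\end{equation}
Under $\widetilde\E_h$, the variable $S$ is a sum of independent terms with laws proportional to $e^{h\xi}\nu_{\mu_i}$. Their third absolute moments are uniformly bounded. If the variance of $S$ is at least $cn$, the Berry--Esseen theorem provides a constant length such that every interval of that length has probability at most $C/\sqrt n$. The probability is at least $c/\sqrt n$ if the interval lies within $2\sqrt n$ of the mean.

Take all $\mu_i$ equal to some $\mu\in\M(r)$, and $h=0$. Since $W_0$ decays exponentially, \eqref{eq:tilt} is then of order $n^{-1/2}$. This value is approached by finite mixtures of the laws $\mu_T$. It remains to show that no other choice does better.

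The only degenerate law in $\M$ is the point mass $\delta_0$, for which $\phi_{\delta_0}(h)=r-(\lambda+h)b$. Above, $\phi_{\delta_0}(0)=-\Psi(\lambda)<0$. Below, $\phi_{\delta_0}$ is positive on $J$, with endpoint values $r$ and $E(r)$. By compactness, there is a $c>0$ with the following property. Call $\mu$ informative if $\phi_\mu''\ge c$ on $J$. Then every other $\mu\in\M$ has $\phi_\mu(0)\le-c$ above, and $\phi_\mu\ge c$ on $J$ below.

Above, use $h=0$, where $\phi_{\mu_i}(0)\le0$. If at least half of the laws are informative, \eqref{eq:tilt} is at most $C/\sqrt n$. Otherwise it is at most $e^{-cn/2}$.

Below, let $h\in J$ minimise the first factor in \eqref{eq:tilt}, and put $\bar y=\widetilde\E_h[x+S]$. Optimality gives $(h'-h)\bar y\ge0$ for all $h'\in J$. As $J$ has length one, $e^{-hy}W_0(y)\ge e^{-|y-\bar y|}$. If at least half of the laws are informative, the expectation in \eqref{eq:tilt} is at least $c/\sqrt n$. The first factor is at least $e^{hx+cnh^2}\ge c$, by \eqref{eq:pos} and \eqref{eq:Phi}. Otherwise the first factor is at least $e^{cn/2-\sqrt n}$, and the expectation is at least $e^{-C\sqrt n}$ by Jensen's inequality.
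\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sc}}\label{app:errors}

Let $\gamma=\rho/2$ in the sequential model and $\gamma=1/2$ in the non-interactive model. Then $W_n(x)=n^{-\gamma+o(1)}$ for $|x|\le\sqrt n$. Put $\varepsilon_n=e^{-nr}$ and $t=nb-x$, so that $e^t\varepsilon_n=e^{-nE(r)-x}$. Fix $\eta>0$.

\emph{Below.} For a given protocol, the minimum of $\beta+e^t\alpha$ over tests with errors $(\alpha,\beta)$ is $\E_0\min(e^\Lambda,e^t)$. Since $W_0(y)=e^{-\lambda y}\min(e^y,1)$, the infimum over protocols is
\begin{equation}\label{eq:B}
B_n(t)=e^t\varepsilon_n\cdot e^{\lambda x}W_n(x).
\end{equation}
For $x=(\gamma/\lambda+\eta)\log n$ and large $n$, we get $B_n(t)\ge2e^t\varepsilon_n$. Hence $\beta_n(\varepsilon_n)\ge e^{-nE(r)-x}$. For $x=(\gamma/\lambda-\eta)\log n$, we get $B_n(t)<e^t\varepsilon_n$. Hence some test has $\alpha\le\varepsilon_n$ and $\beta\le e^{-nE(r)-x}$.

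\emph{Above, converse.} A test of level $\varepsilon_n$ has power at most
\begin{equation}\label{eq:hockey}
e^t\varepsilon_n+\E_0(e^\Lambda-e^t)_+=e^t\varepsilon_n\bigl(1+e^{\lambda x}V(x)\bigr),
\end{equation}
where
\[
V(x)=e^{nr}\,\E_0\bigl[e^{\lambda S}V_0(x+S)\bigr],\qquad V_0(y)=e^{-\lambda y}(e^y-1)_+\le e^{-(\lambda-1)|y|}.
\]
With $J=[1-\lambda,\lambda-1]$ we have $V\le W_n$. For $x=(\gamma/\lambda-\eta)\log n$ and large $n$, the power is therefore at most $2e^{-nE(r)-x}$.

\emph{Above, achievability.} Take $J=[-A,A]$ with $A\eta>\gamma+\eta$, and $x=(\gamma/\lambda)\log n$. For large $n$, some protocol has value at least $n^{-\gamma-\eta}$ in \eqref{eq:W}. Let $Z$ be the event $\{|x+S|\le\eta\log n\}$. Since $e^{nr}\E_0e^{\lambda S}\le1$, the complement of $Z$ contributes at most $n^{-A\eta}$ to this value. On $Z$ we have $e^{\lambda S}\le n^{-\gamma+\lambda\eta}$. Thus $Z$ has probability at least $\frac12\varepsilon_nn^{-(1+\lambda)\eta}$ under $H_0$.

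Reject on $Z$, randomising so that the Type~I error equals this lower bound. As $e^\Lambda\ge e^tn^{-\eta}$ on $Z$, the power is at least $\frac12e^{-nE(r)-x}n^{-(2+\lambda)\eta}$. Letting $\eta\downarrow0$ proves Theorem~\ref{thm:main}. \hfill$\square$

For Corollary~\ref{cor:sc}, let $\varepsilon=e^{-mr}$, $\delta=e^{-mE(r)}$ and $t=mb$, so that $e^t\varepsilon=\delta$. For $n=m+O(\log m)$, equation \eqref{eq:B} reads
\[
B_n(t)=\delta\,e^{(n-m)\Psi(\lambda)}\,m^{-\gamma+o(1)}.
\]
The errors $(\varepsilon,\delta)$ are attainable if $B_n(t)<\delta$ and unattainable if $B_n(t)>2\delta$. Monotonicity in $n$ gives the first claim. If $E(r)=r$, then $b=0$, and the second claim is \eqref{eq:B} with $x=0$. \hfill$\square$

\section{Proofs of the Comparisons}

\subsection{Proof of Theorem~\ref{thm:strict}}\label{app:strict}

If $\kappa=0$, then $r>r_\star$ and $\rho=0$. So assume $\kappa>0$. Write $L=dP_1/dP_0$.

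\emph{An optimal experiment.} We first show that $\Psi(\lambda)$ is attained by dividing the range of $L$ into finitely many intervals and reporting the label of the interval. In the private case the label is reported through randomised response: with $k$ labels, the true one has probability $e^{\edp}/(e^{\edp}+k-1)$ and each other one has probability $1/(e^{\edp}+k-1)$.

For quantisers, threshold rules in $L$ maximise every $f$-divergence \cite{tsitsiklis}, and no randomisation is needed because $L$ is atomless.

For private channels we use \cite[Proposition~3.7]{spr}: on a finite alphabet, randomised response on contiguous blocks of the likelihood ratio maximises $D_\lambda$, for each $\lambda>0$. Divide $\mathcal X$ into finitely many cells by restricting $L/(1+L)$ to intervals of length $\eta$. Averaging a private channel over each cell with respect to $P_0+P_1$ preserves privacy. It changes each output probability by a factor $1+O(\eta)$, because $T(y|\cdot)$ varies by a factor of at most $e^{\edp}$. Hence interval mechanisms approach $\Psi(\lambda)$.

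With $k$ intervals, the output laws have total variation distance at most $(e^{\edp}-1)/(e^{\edp}+k-1)$. Since $\ell$ is bounded and $\Psi(\lambda)\neq0$, only bounded $k$ matter. Compactness of the thresholds then gives an optimiser. It has no interval of probability zero, since deleting such a label would increase the divergence.

\emph{Moving a threshold.} Let $\mu$ be the law of this optimiser. By Lemma~\ref{lem:local}, $\mu\in\M(r)$. Since $\mu\ne\delta_0$, two adjacent intervals of positive probability have distinct output likelihood ratios $L_1$ and $L_2$. Let $\theta$ be their common endpoint. Move it so as to transfer $P_0$-mass $u$, of either sign, from the second interval to the first. By the density assumption, the $P_1$-mass transferred is $\theta u+O(u^2)$. The new law $\mu_u$ satisfies, uniformly for $s$ near $\lambda$,
\[
e^{\psi_{\mu_u}(s)}=e^{\psi_\mu(s)}+c\,u\,A(s)+O(u^2),
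\]
where
\[
A(s)=\bigl(1-s+s\theta/L_1\bigr)L_1^s-\bigl(1-s+s\theta/L_2\bigr)L_2^s .
\]
The function $A$ has at most three real zeros, counted with multiplicity. Indeed, the second derivative of $L_2^{-s}A(s)$ is a nonzero polynomial of degree at most one times an exponential, and Rolle's theorem applies. Now $A(0)=A(1)=0$, and $A(\lambda)=0$ by optimality. Therefore $A'(\lambda)\ne0$.

Take $s=\lambda+h$ and $u=\zeta h$, with $\zeta$ small and of the appropriate sign. For small $h$ we obtain $\Phi(h)\le\phi_\mu(h)-ch^2$ below and $\Phi(h)\ge\phi_\mu(h)+ch^2$ above. By \eqref{eq:Phi}, it follows that $1/\kappa<\psi_\mu''(\lambda)\le v$ below and $1/\kappa>\psi_\mu''(\lambda)\ge v$ above. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

Let $\mathsf N$ be the standard normal distribution function. We use the standard facts that $-1<(\log\mathsf N)''<0$ and that, for $y\ge0$, $\mathsf N(-y)\le\frac12e^{-y^2/2}$ and $(\log\mathsf N)'(-y)\ge y$. The quantiser with threshold $\theta$ has $\psi(s)=\log(e^{u_+}+e^{u_-})$, where
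\begin{align*}
u_+(s,\theta)&=s\log\mathsf N(\Delta-\theta)+(1-s)\log\mathsf N(-\Delta-\theta),\\
u_-(s,\theta)&=s\log\mathsf N(\theta-\Delta)+(1-s)\log\mathsf N(\theta+\Delta).
\end{align*}
The choice $\theta=0$ gives $r_\star\ge D^\star_{1/2}\ge\Delta^2/2-\log2$. For large $\Delta$ and the stated rates, we thus have $r<r_\star$ and $E(r)\ge\Delta^2/8$. Consequently
\[
-\Psi(\lambda)=(1-\lambda)r+\lambda E(r)\ge\Delta^2/8 .
\]

Let $\theta$ be an optimal threshold at order $\lambda$, and evaluate all functions at $(\lambda,\theta)$. Then $-u_\pm\ge\Delta^2/8$, which forces $|\theta|<\Delta$. Put $a_+=-\partial_\theta u_+$ and $a_-=\partial_\theta u_-$. We have
\[
a_+\ge(1-\lambda)(\Delta+\theta),\qquad -u_+\le(1-\lambda)(\Delta+\theta)^2/2+O(\log\Delta).
\]
Hence $a_+\ge\Delta/9$, and likewise $a_-\ge\Delta/9$. Also $w=\partial_s(u_+-u_-)\ge\Delta^2$.

Let $\pi_\pm=e^{u_\pm-\Psi(\lambda)}$. Stationarity in $\theta$ gives $\pi_+a_+=\pi_-a_-$. By Lemma~\ref{lem:local}, the law of this quantiser lies in $\M(r)$, so
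\[
v\ge\pi_+\pi_-w^2=\frac{a_+a_-w^2}{(a_++a_-)^2}.
\]
Move along the line $(\lambda+h,\theta+\zeta h)$ with $\zeta=w/(a_++a_-)$. At $h=0$ the first derivatives of $u_+$ and $u_-$ agree. So the second derivative of $\log(e^{u_+}+e^{u_-})$ is an average of theirs. Each of these is at most $4\Delta\zeta$, because $\partial_\theta^2u_\pm\le0$ and $|\partial_s\partial_\theta u_\pm|\le2\Delta$. This function of $h$ lies above $\Psi(\lambda+h)$ and touches it at zero, so \eqref{eq:Phi} gives $1/\kappa\le4\Delta\zeta$. Therefore
\[
\rho=v\kappa\ge\frac w{4\Delta}\cdot\frac{a_+a_-}{a_++a_-}\ge\frac{\Delta^2}{72}.\tag*{$\square$}
\]

\section{Proofs for Local Privacy}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

For $r<r_\star$, apply \cite[Corollary~2]{bve} to one private channel $T$. For every $\lambda\in(0,1)$ it gives
\[
\beta_n(e^{-nr})\le\exp\Bigl(-n\frac{1-\lambda}{\lambda}\bigl(D_\lambda(TP_1\|TP_0)-r\bigr)\Bigr).
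\]
Optimising over $T$ and $\lambda$ proves the claim.

For $r>r_\star$, let $K$ be the convex cone of positive measurable functions $f$ on $\mathcal X$ with $\sup f\le e^{\edp}\inf f$. Given the samples, the probability of reaching a node $u$ of a fully interactive protocol is $\prod_if_{i,u}(x_i)$. Here $f_{i,u}$ is the product of the probabilities of user $i$'s messages on the path to $u$. Summing the privacy constraint over the leaves below $u$ shows that $f_{i,u}\in K$ at every reachable node. A message splits one factor into a finite sum of elements of $K$. Conversely, any such splitting $f=\sum_yf_y$ is realised by the channel $f_y(x)/f(x)$.

Fix $\lambda>1$, write $P_jf=\int f\,dP_j$, and define
\[
g(f)=(P_1f)^\lambda(P_0f)^{1-\lambda},\qquad G(f)=\sup\Bigl\{\sum_yg(f_y):\ f=\sum_yf_y,\ f_y\in K\Bigr\}.
\]
Then $G\ge g$, the function $G$ is superadditive, and $G(\mathbf 1)=e^{\Psi(\lambda)}$. Induction from the leaves gives
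\begin{equation}\label{eq:tensor}
\sum_{\text{leaves }z\text{ below }u}\ \prod_ig(f_{i,z})\le\prod_iG(f_{i,u}).
\end{equation}
At the root this says $\E_0e^{\lambda\Lambda}\le e^{n\Psi(\lambda)}$, a bound that survives averaging over public randomness. By H\"older's inequality, a test of level $e^{-nr}$ has power at most $\exp(-n((\lambda-1)r-\Psi(\lambda))/\lambda)$. Optimising over $\lambda$ finishes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

The cone $K$ is generated by the finite set $\mathcal F=\{1,e^{\edp}\}^{\mathcal X}$. Since $g$ is convex and homogeneous, $G(f)$ is attained by a splitting into multiples of elements of $\mathcal F$. In particular, as in \cite{kov},
\begin{equation}\label{eq:LP}
e^{\Psi(\lambda)}=\max\Bigl\{\sum_{F\in\mathcal F}\theta_F\,g(F):\ \theta\ge0,\ \sum_{F\in\mathcal F}\theta_FF=\mathbf 1\Bigr\}.
\end{equation}
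A feasible $\theta$ has the law $\sum_F\theta_F(P_0F)\,\delta_{\ell(F)}$, where $\ell(F)=\log(P_1F/P_0F)$. The feasible polytope has finitely many vertices and does not depend on $\lambda$. Two distinct exponential sums agree at only finitely many real points. Hence, apart from finitely many exceptional orders, all optimal solutions of \eqref{eq:LP} have the same law $\mu$, and $\Psi=\psi_\mu$ near $\lambda$.

By \eqref{eq:subdiff}, the rates with a given exceptional order form a closed interval, possibly a single point. Discard the endpoints of these intervals. In their interiors, $E$ is affine, so $r$ is regular with $\rho=0$. Theorems~\ref{thm:main} and~\ref{thm:threshold} then give (i).

At every remaining rate, $E=E_\mu$ nearby, so $E$ is not affine. Lemma~\ref{lem:ni} and Appendix~\ref{app:errors} give the non-interactive lower bound on the power claimed in (ii). By \eqref{eq:hockey}, it suffices to prove that
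\begin{equation}\label{eq:goal}
V(x)\le C\,\frac{\log n}{\sqrt n}
\end{equation}
for every fully interactive protocol and every $x$. By linearity we may fix the public randomness.

\emph{Step 1: an identity for all protocols.} Strict complementarity in linear programming \cite{gt} gives an optimal $\theta^*$ and a linear functional $\omega$ such that $\omega(\mathbf 1)=e^{\Psi(\lambda)}$ and $\omega\ge g$ on $\mathcal F$, with equality exactly when $\theta^*_F>0$. Call these $F$ \emph{good} and the others \emph{bad}. On $K$ we have $c\,\omega\le g\le G\le\omega$. For bad $F$ we have $g(F)\le(1-c)\omega(F)$.

Suppose that $\sum_Fc_FF=0$ is a linear relation among good elements. Small perturbations of $\theta^*$ in the direction $(c_F)$ remain optimal, so they have the same law $\mu$. This implies $\sum_Fc_F\,g(F)\,\delta_{\ell(F)}=0$. There is therefore a linear map $\sigma$ from the span of the good elements to signed measures such that
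\[
\sigma(F)=\omega(F)\,\delta_{\ell(F)}\qquad\text{for good }F .
\]
Extend it to $\mathbb R^{\mathcal X}$ by setting $\sigma(f)=\omega(f)\delta_0$ on a complementary subspace. Then $\sigma(f)$ is supported in $[-\edp,\edp]$ and has total mass $\omega(f)$. Moreover $\sigma(\mathbf 1)=e^{\lambda\ell}\mu(d\ell)$.

Each message splits a single factor, and convolution is multilinear. So every protocol satisfies
\begin{equation}\label{eq:identity}
\sum_z\sigma(f_{1,z})*\cdots*\sigma(f_{n,z})=\sigma(\mathbf 1)^{*n}.
\end{equation}
Taking total masses shows that $\mathbb Q(z)=e^{-n\Psi(\lambda)}\prod_i\omega(f_{i,z})$ is a probability distribution on transcripts. Under $\mathbb Q$, the message $f\to f_y$ has probability $\omega(f_y)/\omega(f)$. In this notation,
\[
V(x)=\E_{\mathbb Q}\Bigl[V_0(x+S)\prod_i\frac{g(f_i)}{\omega(f_i)}\Bigr].
\]

\emph{Step 2: few users end in bad states.} Stop the protocol at the first node where $\prod_iG(f_i)/\omega(f_i)<1/n$. By \eqref{eq:tensor} and $V_0\le1$, the transcripts passing through such nodes contribute at most $1/n$ to $V(x)$. One message changes the product by a bounded factor, so the product is at least $c/n$ at every leaf of the stopped protocol.

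At each such leaf, let every user send one more message, which splits $f_i$ into multiples of elements of $\mathcal F$ and attains $G(f_i)$. Further messages cannot decrease $\E_0(e^\Lambda-e^t)_+$. From now on, $\mathbb Q$ and $S$ refer to this modified protocol. The original protocol satisfies
\begin{equation}\label{eq:reduce}
V(x)\le\frac1n+\E_{\mathbb Q}\,e^{-(\lambda-1)|x+S|}.
\end{equation}

Let $N$ be the number of users ending at a multiple of a bad element. Given the leaf of the stopped protocol, the users end in bad states independently, with probabilities $\pi_i$. These satisfy $G(f_i)/\omega(f_i)\le1-c\pi_i$, so $\sum_i\pi_i\le C\log n$. For any fixed $A\ge1$, it follows that $\E_{\mathbb Q}(eA)^N\le n^{CeA}$. Hence there is an integer $m$ of order $\log n$ with
\begin{equation}\label{eq:tail}
\E_{\mathbb Q}\bigl[A^N;\,N>m\bigr]\le1/n .
\end{equation}

\emph{Step 3: a slowly varying test function.} Write
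\[
\frac{\sigma(F)}{\omega(F)}=\delta_{\ell(F)}*(\delta_0+\chi_F).
\]
The signed measure $\chi_F$ has total mass zero and support in $[-2\edp,2\edp]$, and it vanishes for good $F$. Choose $A$ in \eqref{eq:tail} to bound the total variation norm of every $\delta_0+\chi_F$.

Let $M=C_1m$ for a large constant $C_1$, and put
\[
u(y)=\frac1{1+y^2/M^2}=\operatorname{Re}\frac M{M+\mathrm iy}.
\]
The second expression gives $|u^{(j)}|\le j!\,M^{-j}u$ for all $j\ge1$. In particular, $u$ varies by a factor of at most $e$ over a distance $M$, and $u(y)\ge e^{-(\lambda-1)|y|}$ for large $n$.

Integration against $\chi_F$ costs one derivative, because $\chi_F$ has mass zero. For $j\le m$, the integral of $u(y+\cdot)$ against a convolution of $j$ such measures is thus at most $e\,C^jj!\,M^{-j}u(y)$ in absolute value. Expanding the convolution over the $N\le m$ bad users gives
\[
\int u(y+y')\,\bigl[(\delta_0+\chi_{F_1})*\cdots*(\delta_0+\chi_{F_n})\bigr](dy')\ \ge\ u(y)\Bigl(1-e\sum_{j\ge1}\Bigl(\frac{Cm}M\Bigr)^j\Bigr)\ \ge\ \frac{u(y)}2 .
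\]
When $N>m$, the left-hand side is at least $-A^N$.

Now integrate $e^{-n\Psi(\lambda)}u(x-nb+\cdot)$ against both sides of \eqref{eq:identity}. With \eqref{eq:tail}, this gives
\[
\frac12\,\E_{\mathbb Q}\bigl[u(x+S);\,N\le m\bigr]-\frac1n\le\int u(x+y)\,\nu_\mu^{*n}(dy)\le\frac{CM}{\sqrt n}.
\]
The last inequality is the Berry--Esseen bound for the nondegenerate probability law $\nu_\mu$. Together with \eqref{eq:reduce} and \eqref{eq:tail}, this proves \eqref{eq:goal} and hence (ii).

\emph{Existence of an affine piece.} By \cite[Proposition~3.7]{spr}, $\Psi$ is on $(1,\infty)$ the maximum over finitely many mechanisms that apply randomised response to the blocks of a partition. One of them, with law $\mu_\infty$ and $k$ blocks, is optimal for all $\lambda>\lambda_0$. Take $\lambda_0\ge1$ minimal. Let $\ell_{\max}>0$ be the largest atom of $\mu_\infty$. Letting $\lambda\to\infty$ shows that no private channel has a larger atom, or more mass at $\ell_{\max}$.

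Write $f_B=1+(e^{\edp}-1)\mathbf 1_B$. If two blocks $B,B'$ had $\ell(f_B)=\ell(f_{B'})=\ell_{\max}$, then $f_{B\cup B'}=f_B+f_{B'}-1$ would have a larger likelihood ratio. So exactly one block $B$ attains $\ell_{\max}$, and the mass there is $P_0f_B/(e^{\edp}+k-1)$. Comparison with the partition $\{B,B^{\mathsf c}\}$ forces $k=2$.

If no channel with two outputs attains $r_\star$, then $\lambda_0>1$. A different law $\mu$ is optimal just to the left of $\lambda_0$. The signed measure $\mu-\mu_\infty$ can be negative only at the two atoms of $\mu_\infty$, and it has no atom to the right of $\ell_{\max}$. It therefore changes sign at most three times. By Descartes' rule for exponential sums \cite[Part~V]{ps}, $e^{\psi_\mu}-e^{\psi_{\mu_\infty}}$ has at most three real zeros, counted with multiplicity. It vanishes at $0$, $1$ and $\lambda_0$, so the zero at $\lambda_0$ is simple. Thus $\Psi$ has a corner at $\lambda_0$, and \eqref{eq:subdiff} gives a nondegenerate interval on which $E$ is affine. \hfill$\square$

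\end{document}
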